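# Label Complexity of Similarity Regression in the Spectral Norm and the Power of Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples must be labeled to approximate the least squares bilinear similarity, with spectral-norm error at most $\varepsilon$ times that of the optimal residual. Qian et al. (2015) proposed that $O(r\log r)$ sampled examples suffice for data of rank $r$. We determine the worst-case answer over data sets of arbitrary size with at most $k$ classes, for $r,k\ge2$, $\varepsilon\le1/100$ and constant success probability. If the examples are chosen before any label is seen, $\Theta(r\min\{r,k\}/\varepsilon^2+r\sqrt k/\varepsilon)$ labels are necessary and sufficient, which is at least quadratic in $r$ once $k\ge r$. If they are chosen adaptively, the answer is $r/\varepsilon^2+\sqrt{rk}/\varepsilon$ up to logarithmic factors. We prove a similar separation for ordinary regression with $k$ real responses in the spectral norm: $\Theta(rk/\varepsilon^2)$ non-adaptive queries against $\tilde\Theta((r+k)/\varepsilon^2)$ adaptive ones. The upper bounds make no coherence or noise assumption.

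## 1 Introduction

The bilinear similarity $\mathbf x_i^\top M\mathbf x_j$ is a standard model for retrieval (Chechik et al. 2010). Given data $X\in\mathbb R^{d\times n}$, one can fit it by minimizing $\|X^\top MX-Y\|_F$, where $Y_{ij}$ indicates whether examples $i$ and $j$ share a class. This objective involves all $n^2$ pairs, so it is natural to solve it on a subsample.

Qian et al. (2015) compress both sides of the problem and bound the error in $M$ by the *spectral* norm of the optimal residual. They state the bound for Gaussian sketches of size $O(r\log r)$ at fixed accuracy, where $r$ is the rank of $X$, and remark that sampled examples can replace the Gaussian sketch. They present this as an improvement on the quadratic sample size of Drineas, Mahoney, and Muthukrishnan (2006). The guarantee is attractive because, with many classes, the spectral norm of the residual can be far below its Frobenius norm.

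In this paper, we determine how many labeled examples this guarantee costs, allowing any sampling rule and any estimator. The table gives the worst-case complexities for $r,k\ge2$, $\varepsilon\le1/100$, unrestricted $n$ and success probability $2/3$.

| Problem | Non-adaptive | Adaptive |
|---|---|---|
| Similarity regression, at most $k$ classes | $\Theta\big(r\min\{r,k\}/\varepsilon^2+r\sqrt k/\varepsilon\big)$ | $\tilde\Theta\big(r/\varepsilon^2+\sqrt{rk}/\varepsilon\big)$ |
| Regression with $k$ real responses | $\Theta(rk/\varepsilon^2)$ | $\tilde\Theta\big((r+k)/\varepsilon^2\big)$ |

We make three contributions.

- We prove all four lower bounds on perfectly conditioned data with equal leverage scores. For $k\ge r$, no non-adaptive method can remove the quadratic dependence on $r$.
- We show that adaptive row queries attain the accuracy guarantee of Gaussian sketches for multi-response regression, up to logarithmic factors. The sampling distribution is learned by repeatedly halving the subspace in which the variance is too large.
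- We match the adaptive lower bound for similarity regression, up to logarithmic factors, for every number of classes. At fixed accuracy, a number of labels nearly linear in $r$ is therefore achievable exactly when $k$ is at most nearly quadratic in $r$.

## 2 Related Work

### 2.1 Sketching and Coresets for Matrix Regression

Cohen, Nelson, and Woodruff (2016) give spectral-norm guarantees for sketched multi-response regression in terms of stable rank. Boutsidis, Drineas, and Magdon-Ismail (2013) construct small coresets for the same problem. Both approaches read all responses, so neither saves labels. Ye et al. (2019) analyze two-sided sketching in the Frobenius norm.

Bakshi, Chepurko, and Woodruff (2020) state a spectral regression guarantee for sampling by the leverage scores of the design alone. Our lower bound shows that it cannot hold for arbitrary responses, and our adaptive algorithm recovers it (Remark 3).

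### 2.2 Active Regression and Adaptivity

For a single response, Chen and Price (2019) attain the optimal label complexity with non-adaptive queries. Our two non-adaptive *upper* bounds are short consequences of their theorem, using an expansion like that of Ye et al. in the two-sided case. To our knowledge, the matching lower bounds and the adaptive improvements are new. The single-response bound $\Omega(r/\varepsilon^2)$ is already in Chen and Price.

The closest adaptivity gap is due to Heinrich (2023), for vector-valued mean computation. He hides the input in one block, and his adaptive method allocates samples using estimated block norms. We use the same hiding device. Our algorithm must also handle designs that have no block structure.

Our lower bounds use Assouad's (1983) method and Paninski's (2008) paired distributions. The exchangeability step in Lemma 1 resembles an argument of Cohen et al. (2015). The last step of Algorithm 2 is the classical first-order correction for quadratic functionals (Bickel and Ritov 1988).

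## 3 Our Approach

### 3.1 Similarity Regression with Few Labels

We write $\|\cdot\|$ for the spectral norm. Let the columns of $U\in\mathbb R^{n\times r}$ be an orthonormal basis of the row space of $X$. Denote the rows of $U$ by $u_i^\top$, and put $\ell_i=\|u_i\|^2$ and $P=UU^\top$. For a response matrix $Z\in\mathbb R^{n\times k}$, let
$$C=U^\top Z,\qquad E=Z-UC.$$
*Multi-response regression* asks for $\hat C$ with
$$\|\hat C-C\|\le\varepsilon\|E\|.\tag{1}$$

In *similarity regression*, each row of $Z$ is the indicator vector of a class, and $Y=ZZ^\top$. The optimum is $M_*=(X^\dagger)^\top YX^\dagger$ and its residual is $R=Y-PYP$. The goal is $\|X^\top(\hat M-M_*)X\|\le\varepsilon\|R\|$. With $H=CC^\top$, this is equivalent to finding $\hat H$ such that
$$\|\hat H-H\|\le\varepsilon\|R\|.\tag{2}$$
Setting $\hat M=(X^\dagger)^\top U\hat HU^\top X^\dagger$ then gives
$$\|\hat M-M_*\|\le\varepsilon\|R\|/\sigma_r(X)^2,$$
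which is the form used by Qian et al. The two forms coincide when $XX^\top$ is a multiple of the identity, as it is in all our hard instances.

An algorithm knows $X$ and $k$, and a query reveals one row of $Z$. It is *non-adaptive* if its queries do not depend on $Z$. It must succeed with probability $2/3$ on every input, for every $n$, within a budget that depends only on $r,k,\varepsilon$. The symbols $\tilde O$ and $\lesssim$ hide constants and fixed powers of logarithms of $r,k,m,1/\varepsilon,1/\delta$. They hide no dependence on $n$ or $d$.

### 3.2 Non-adaptive Sampling

**Theorem 1.** *Let $r,k\ge2$ and $0<\varepsilon\le1/100$. The non-adaptive query complexity of (2) is*
$$\Theta\left(\frac{r\min\{r,k\}}{\varepsilon^2}+\frac{r\sqrt k}{\varepsilon}\right).$$

**Remark 1.** Qian et al. also update the target by clipping the current similarities. On our hard instances, their first clipped target (with $M_0=I$ and thresholds $1$ and $0$) equals $Y$. Our lower bounds therefore apply to that iteration. Our upper bounds concern the label target only.

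**Remark 2.** The Gaussian bound of Qian et al. also needs a restriction on the residual. Take $X=e_1^\top$ and $Y=I_n$, so that $M_*=\|R\|=1$. Let $s,s'$ be the first rows of the two $n\times m$ standard Gaussian sketches. The sketched solution equals
$$1+\frac{\sum_{i\ge2}g_ig_i'}{\|s\|\|s'\|},$$
where the $g_i,g_i'$ are independent standard normals. Its error is of order $\sqrt n/m$, which is unbounded for fixed $m$.

### 3.3 Adaptive Sampling for Many Responses

**Theorem 2.** *Let $r,k\ge1$, and let $Z$ range over real matrices.*

*(a) For every $\varepsilon>0$, guarantee (1) requires $\Omega(rk/\varepsilon^2)$ queries for non-adaptive algorithms and $\Omega((r+k)/\varepsilon^2)$ queries for adaptive ones.*

*(b) For $\varepsilon\le1$, $O(rk/\varepsilon^2)$ non-adaptive queries suffice.*

*(c) For $m\ge r$ and $\delta\in(0,1)$, $\tilde O(m)$ adaptive queries give, with probability at least $1-\delta$,*
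$$\|\hat C-C\|\le\frac{\sqrt r\,\|E\|+\|E\|_F}{\sqrt m}.\tag{3}$$
*In particular, $\tilde O((r+k)/\varepsilon^2)$ adaptive queries suffice for (1) when $\varepsilon\le1$.*

**Remark 3.** Let $Z_r$ be a best rank-$r$ approximation of $Z$. Bakshi, Chepurko, and Woodruff (2020, Section 1.1 and Eq. (2.10) of the arXiv version) state that, for arbitrary responses, $r$ leverage score samples give
$$\|Z-U\hat C\|^2=O\big(\|E\|^2+\|Z-Z_r\|_F^2/r\big),$$
up to logarithmic factors. For $k=r$ the last term vanishes. Since $\|\hat C-C\|\le\|Z-U\hat C\|$, this would give (1) with polylogarithmic $\varepsilon$. The proof of Theorem 2(a) rules this out already for $n=O(r^2)$.

Adaptive queries do achieve the stated guarantee. To see this, take $m=r$ in (3) and use $\|E\|_F^2\le r\|E\|^2+\|Z-Z_r\|_F^2$. We make no claim about their low-rank approximation results, in which the design is computed from the data.

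The main tool for Theorem 2(c) learns a sampling distribution for unknown scores $a_i\ge0$, such as the squared row norms of a residual. Rows with $u_i=0$ do not affect $C$ and are never sampled. We use the convention $0/0=0$.

**Lemma 1.** *Let $q\in(0,1]$ and $A=\sum_ia_i$. Algorithm 1 queries $\tilde O(r/q)$ scores. It returns a number $\beta\ge0$ and a probability vector $p$ with $p_i\ge\ell_i/(2r)$. Put $D=\{i:a_i>\beta p_i\}$ and $\kappa=648(1+\log_2r)^2$. With probability at least $1-\delta$,*
$$q\beta\le\kappa A,\qquad\sum_{i\in D}u_iu_i^\top\preceq qI,\qquad\sum_{i\notin D}\frac{a_i}{p_i}u_iu_i^\top\preceq q\beta I.\tag{4}$$

The second inequality bounds the bias from discarding $D$. The third bounds the remaining variance in every direction.

> **Algorithm 1: Learning a Sampling Distribution**
>
> 1. Set $T=1+\lfloor\log_2r\rfloor$, $h=\lceil80T/q\rceil$, $V=\mathbb R^r$ and $b=0\in\mathbb R^n$.
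> 2. While $v=\dim V>0$:
>    - Let $\Pi$ be the projector onto $V$, and put $p_i^V=\|\Pi u_i\|^2/v$.
>    - Sum $h$ independent draws of $a_i/p_i^V$ with $i\sim p^V$. Let $\tau$ be the median of an odd number $\Theta(\log(2r/\delta))$ of independent such sums. Add $\tau p^V$ to $b$.
>    - Let $\hat\Gamma$ be the average of $\Theta(hv\log(2r/\delta))$ fresh draws of $\dfrac{a_i}{a_i+\tau p_i^V}\cdot\dfrac{\Pi u_iu_i^\top\Pi}{p_i^V}$ with $i\sim p^V$.
>    - Replace $V$ by the span of the top $\lfloor v/2\rfloor$ eigenvectors of $\hat\Gamma$ on $V$.
> 3. Return $\beta=2\sum_ib_i$ and $p_i=b_i/\beta+\ell_i/(2r)$. If $\beta=0$, return $p_i=\ell_i/r$.

### 3.4 Adaptive Sampling for Many Classes

**Theorem 3.** *Let $r,k\ge2$, $0<\varepsilon\le1/100$ and $m_*=r/\varepsilon^2+\sqrt{rk}/\varepsilon$. The adaptive query complexity of (2) is $\Omega(m_*)$ and $\tilde O(m_*)$.*

When $k\gg r/\varepsilon^2$, this budget is too small even to see most classes. Algorithm 2 therefore builds two rough estimates of $C$ whose errors have a small product, and then removes the first-order errors.

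> **Algorithm 2: Similarity Regression with Adaptive Labels**
>
> 1. Set $m=\lceil m_*\rceil$. Query $\lceil2r\ln(200r)\rceil$ examples drawn independently with probabilities $\ell_i/r$. Let $B$ be the set of classes seen, and call the other classes *light*.
> 2. Estimate the columns of $C$ indexed by $B$ using Theorem 2(c). Use these columns in both $\hat C_1$ and $\hat C_2$.
> 3. Run Algorithm 1 with $q=\varepsilon$, where $a_i=1$ if the class of $i$ is light and $a_i=0$ otherwise.
> 4. Independently for $j=1,2$, query each $i$ independently with probability $\pi_i=\min\{1,mp_i\}$. For each light class $c$, set column $c$ of $\hat C_j$ to the sum of $u_i/\pi_i$ over the sampled $i\notin D$ of class $c$.
> 5. For $j=1,2$, apply Theorem 2(c) to the responses $Z\hat C_j^\top$, obtaining an estimate $G_j$ of $C\hat C_j^\top$.
> 6. Return $\hat H=G_1+G_2^\top-\hat C_2\hat C_1^\top$.

## 4 Theoretical Analysis

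### 4.1 Preliminaries

We rely on two published results.

**Fact 1** (Chen and Price 2019, Theorem 1.1). *For $\eta\in(0,1)$ there is a random $L\in\mathbb R^{r\times n}$ with $O(r/\eta)$ nonzero columns, whose law depends only on $U$ and $\eta$, such that $\mathbb E\|Lz-U^\top z\|^2\le\eta\|z-Pz\|^2$ for every $z$.*

Here $L$ is their weighted least squares map. It follows that $LU=I$ almost surely, and that $\mathbb E\|LF\|_F^2\le\eta\|F\|_F^2$ whenever $U^\top F=0$.

**Fact 2** (Tropp 2012; 2015). *Let $S_i$ be independent centered $d_1\times d_2$ random matrices. Let $v$ be the larger of the two variances $\|\sum_i\mathbb ES_iS_i^\top\|$ and $\|\sum_i\mathbb ES_i^\top S_i\|$.*

*(i) If $\|S_i\|\le b$ for all $i$, then $\|\sum_iS_i\|=O(\sqrt{v\Lambda}+b\Lambda)$ with probability at least $1-\delta$, where $\Lambda=\log((d_1+d_2)/\delta)$.*

*(ii) $\mathbb E\|\sum_iS_i\|^2=O(\log^2(d_1+d_2))\cdot(v+\mathbb E\max_i\|S_i\|^2)$.*

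The residual satisfies
$$(I-P)R(I-P)=EE^\top,\qquad RU=EC^\top,\qquad R=ZE^\top+E(PZ)^\top.$$
It is also a difference of two PSD matrices of norm at most $\|Y\|$. Hence
$$\max\{\|E\|^2,\|EC^\top\|\}\le\|R\|\le\min\{\|Y\|,\,2\|Z\|\|E\|\}.\tag{5}$$
For class labels, $\|Y\|=\|Z\|^2$ is the size of the largest class.

We use Assouad's method in the following form. Let $d_H$ denote Hamming distance, and let $\theta^{(j)}$ be $\theta$ with coordinate $j$ flipped.

**Lemma 2.** *Let $\theta$ be uniform on $\{\pm1\}^g$, and let $\mathcal P_\theta$ be the law of the observations. Suppose that $\|K_\theta-K_{\theta'}\|\ge\lambda\sqrt{d_H(\theta,\theta')}$ for all $\theta,\theta'$, where $\lambda>0$. If an estimator satisfies $\|\hat K-K_\theta\|\le\lambda\sqrt g/8$ with probability at least $0.6$, then*
$$J:=\sum_{j=1}^g\mathbb E_\theta\,\mathrm{KL}(\mathcal P_\theta\,\|\,\mathcal P_{\theta^{(j)}})>g/50.$$

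*Proof.* Choose $K_{\hat\theta}$ nearest to $\hat K$. On success, $d_H(\hat\theta,\theta)\le g/16$. Thus $\mathbb E\,d_H(\hat\theta,\theta)\le(0.6/16+0.4)g<0.45g$.

Coordinate $j$ is wrong with probability at least $\frac12(1-\mathbb E_\theta\mathrm{TV}(\mathcal P_\theta,\mathcal P_{\theta^{(j)}}))$. By the inequalities of Pinsker and Jensen, $\mathbb E\,d_H(\hat\theta,\theta)\ge\frac g2(1-\sqrt{J/(2g)})$. Comparing the two bounds proves the claim. ∎

For two random signs with means $\mu,\mu'\in[-\frac12,\frac12]$, we have
$$\mathrm{KL}\le\chi^2\le\tfrac43(\mu-\mu')^2.\tag{6}$$

**The hard design.** In every lower bound, $X$ consists of $N$ copies of each of $e_1,\dots,e_r$, and $U=X^\top/\sqrt N$. We call the copies of $e_a$ *group $a$*. We may assume that no query is repeated. Two reductions will be used.

*From labels to distributions.* Draw the labels in group $a$ independently from a distribution $\psi_a$, and let $K_{ab}=\langle\psi_a,\psi_b\rangle$. The matrix $H/N$ is the Gram matrix of the empirical distributions, so $H/N\to K$ almost surely as $N\to\infty$. Consider a finite family of such instances, each satisfying $\limsup\|R\|/N<\rho_0$ almost surely. For large $N$, an algorithm for (2) gives
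$$\|\hat H/N-K\|\le\varepsilon\rho_0\tag{7}$$
with probability at least $0.66$ on each instance.

*Hiding a group.* For a non-adaptive algorithm with $m$ queries, some group $a$ receives at most $m/r$ queries in expectation. It receives more than $t=\lfloor20m/r\rfloor$ queries with probability at most $0.05$. If the responses outside group $a$ are fixed and known, we obtain an estimator that uses $t$ samples from group $a$ and loses at most $0.05$ in success probability. We take $N$ large enough for all $r$ possible choices of $a$.

Finally, we index $2h$ classes by pairs $(j,\xi)\in[h]\times\{\pm1\}$. For $x\in[-\frac12,\frac12]^h$, define
$$\psi^x(j,\xi)=\frac{1+\xi x_j}{2h}.$$

### 4.2 Proof of Theorem 1

**First lower bound.** Let $h=\lfloor\min\{r,k\}/2\rfloor$ and $\gamma=48\varepsilon$. Assign the $2h$ classes cyclically to the $r$ groups, and give every example the class of its group. Then replace the labels of the hidden group $a$ by draws from $\psi^{\gamma\theta}$, where $\theta\in\{\pm1\}^h$.

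The residual $E$ vanishes outside group $a$, so $\|E\|^2$ is at most the largest class count within that group. Therefore
$$\limsup\frac{\|E\|^2}N\le\frac3{4h},\qquad\frac{\|Z\|^2}N\le\Big\lceil\frac r{2h}\Big\rceil+1\le\frac{3r}{2h}.$$
By (5), we can take $\rho_0=3\sqrt r/h$.

For each $j$, at least $2\lfloor r/(2h)\rfloor-1\ge r/(4h)$ groups $b\ne a$ have class $(j,+1)$ or $(j,-1)$. Flipping $\theta_j$ changes each corresponding entry $K_{ab}$ by $\gamma/h$. Row $a$ thus gives the separation in Lemma 2 with
$$g=h,\qquad\lambda=\frac\gamma h\sqrt{\frac r{4h}},\qquad\frac{\lambda\sqrt g}8=\varepsilon\rho_0.$$
A sample has index $j$ with probability $1/h$, so (6) gives $J\le6\gamma^2t$. Hence $t>h/(300\gamma^2)$, and $m=\Omega(r\min\{r,k\}/\varepsilon^2)$.

**Second lower bound.** The case $k=2$ is covered by the first bound. For $k\ge3$, let $h=\lfloor(k-1)/2\rfloor$ and $\gamma^2=5\varepsilon$. The hidden group has distribution either $\psi^0$ or $\psi^{\gamma\theta}$ with uniformly random $\theta$. All other examples belong to one additional class.

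The indicator of that class lies in the range of $U$, so it contributes nothing to $R$. Applying (5) to the remaining classes allows $\rho_0=1/h$.

The entry $K_{aa}$ is $1/(2h)$ in the first case and $(1+\gamma^2)/(2h)$ in the second. These values differ by more than $2\varepsilon\rho_0$. By (7), the two laws of the $t$ samples therefore have total variation distance at least $0.2$, so their $\chi^2$ divergence is at least $0.16$. On the other hand, for independent uniform $\theta,\theta'$,
$$1+\chi^2=\mathbb E\Big(1+\frac{\gamma^2\langle\theta,\theta'\rangle}h\Big)^t\le\exp\Big(\frac{t^2\gamma^4}{2h}\Big).$$
Thus $t=\Omega(\sqrt h/\varepsilon)$ and $m=\Omega(r\sqrt k/\varepsilon)$.

**Upper bound.** Take independent $L_1,L_2$ from Fact 1 and put $\hat H=(L_1Z)(L_2Z)^\top$. Then
$$\hat H-H=L_1EC^\top+(L_2EC^\top)^\top+L_1EE^\top L_2^\top.$$
Apply Fact 1 once to each of the first two terms and twice to the last. Since $EC^\top$ has rank at most $\min\{r,k\}$ and $EE^\top$ has rank at most $k$, (5) gives
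$$\big(\mathbb E\|\hat H-H\|_F^2\big)^{1/2}\le\Big(2\sqrt{\eta\min\{r,k\}}+\eta\sqrt k\Big)\|R\|.$$
Choose $1/\eta$ to be a large constant times $\min\{r,k\}/\varepsilon^2+\sqrt k/\varepsilon$, and apply Markov's inequality. ∎

### 4.3 Proof of Lemma 1

The loop runs $T$ times, which gives the query bound. We first analyze one iteration, conditionally on the earlier ones.

**The threshold.** Let $\xi=a_i/p_i^V$ with $i\sim p^V$, and put $\phi(x)=\mathbb E[\xi/(\xi+x)]$. Let $S$ be a sum of $h$ independent copies of $\xi$. Then $\mathbb ES\le hA$. Exchangeability of $h+1$ copies gives $\mathbb E\phi(S)\le1/(h+1)$.

By Markov's inequality, each of the events $S\le4hA$ and $\phi(S)\le4/h$ has probability at least $3/4$. Both events are monotone in $S$. Hoeffding's inequality therefore shows that the median satisfies
$$\tau\le4hA,\qquad\phi(\tau)\le4/h$$
with probability at least $1-\delta/(2T)$.

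**Halving the subspace.** Work on $V$, and let
$$\Gamma=\sum_i\frac{a_i}{a_i+\tau p_i^V}\Pi u_iu_i^\top\Pi,\qquad\operatorname{tr}\Gamma=v\phi(\tau)\le\frac{4v}h.$$
Each draw used for $\hat\Gamma$ is PSD, with mean $\Gamma$ and norm at most $v$. Add $I/h$ to each draw and conjugate by $(\Gamma+I/h)^{-1/2}$. The result is PSD, with mean $I$ and norm at most $hv+1$. Its second moment is thus at most $(hv+1)I$. By Fact 2(i), with probability at least $1-\delta/(2T)$,
$$\tfrac12(\Gamma+I/h)\preceq\hat\Gamma+I/h\preceq2(\Gamma+I/h).$$

The middle matrix has trace at most $10v/h$. All its eigenvalues after the first $\lfloor v/2\rfloor$ are therefore at most $20/h$. Consequently
$$w^\top\Gamma w\le40\|w\|^2/h$$
for every $w\in V$ orthogonal to the next subspace.

**Combining the iterations.** The subspaces removed in the $T$ iterations form an orthogonal decomposition of $\mathbb R^r$. Write $x=w_1+\dots+w_T$ accordingly. The final vector $b$ dominates $\tau p^V$ in every iteration, so
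$$\sum_i\frac{a_i}{a_i+b_i}(u_i^\top x)^2\le T\sum_{t=1}^T\sum_i\frac{a_i}{a_i+b_i}(u_i^\top w_t)^2\le\frac{40T}h\|x\|^2\le\frac q2\|x\|^2.$$

Since $b_i\le\beta p_i$, the coefficient $a_i/(a_i+b_i)$ is at least $1/2$ on $D$ and at least $a_i/(2\beta p_i)$ outside $D$. This proves the last two inequalities in (4). If $\beta=0$, the last one holds because $a_i=0$ outside $D$. Finally, $\beta\le8ThA\le648T^2A/q$. ∎

### 4.4 Proof of Theorem 2

**Part (a).** Use the hard design. Draw the responses in group $a$ independently from $\mathcal N(\gamma\theta,I_k)$, where $\theta\in\{\pm1\}^k$ and $\gamma=8\varepsilon/\sqrt k$. Set all other responses to zero.

Let $N$ be a large constant times $k(1+\varepsilon^{-2})$. With probability at least $0.999$, the $N\times k$ Gaussian noise matrix has norm at most $1.5\sqrt N$ and its average row has norm at most $\varepsilon/2$. In that event $\|E\|\le1.5\sqrt N$, and (1) puts row $a$ of $\hat C/\sqrt N$ within $2\varepsilon$ of $\gamma\theta$.

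Lemma 2 applies with $g=k$ and $\lambda=2\gamma$. With $t$ samples from group $a$, we have $J\le2\gamma^2kt=128\varepsilon^2t$. Hence $t=\Omega(k/\varepsilon^2)$. Hiding the group gives $m=\Omega(rk/\varepsilon^2)$ for non-adaptive algorithms. Taking $t=m$ gives $m=\Omega(k/\varepsilon^2)$ for adaptive ones.

For the remaining term, draw the first response in each group $a$ from $\mathcal N(8\varepsilon\theta_a,1)$, and set the other columns to zero. For large $N$, (1) yields an estimate of $8\varepsilon\theta$ within $2\varepsilon\sqrt r$, with probability at least $0.66$. Apply Lemma 2 with $g=r$ and $\lambda=16\varepsilon$. The chain rule for KL divergence gives $J\le128\varepsilon^2m$, so $m=\Omega(r/\varepsilon^2)$.

**Part (b).** Take $\hat C=LZ$ with $\eta=\varepsilon^2/(3k)$ in Fact 1, and apply Markov's inequality.

**Part (c).** We first estimate a matrix product.

**Lemma 3.** *For any $F\in\mathbb R^{n\times k}$ and $m\ge r$, $\tilde O(m)$ adaptive row queries give a matrix $G$ such that, with probability at least $1-\delta$,*
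$$\|G-U^\top F\|\le(\sqrt r\|F\|+\|F\|_F)/\sqrt m.$$

*Proof.* Denote the rows of $F$ by $f_i^\top$. Apply Lemma 1 with $a_i=\|f_i\|^2$, $q=r/(4m)$ and failure probability $\delta/3$. Put $\Lambda=\log(3(r+k)/\delta)$ and $m'=c\kappa\Lambda m$, for a large constant $c$. Draw independent Bernoulli variables $\zeta_i$ with means $\pi_i=\min\{1,m'p_i\}$, and return
$$G=\sum_{i\notin D}\frac{\zeta_i}{\pi_i}u_if_i^\top.$$
Membership in $D$ is known once a row has been queried. We abort if more than $2m'$ rows are selected, which has probability at most $\delta/3$.

By (4), the bias is at most $\sqrt q\|F\|=\frac12\sqrt{r/m}\|F\|$. Only terms with $\pi_i<1$ fluctuate. After centering, each has norm at most
$$\frac{\sqrt{\ell_ia_i}}{m'p_i}\le\frac{\sqrt{2r\beta}}{m'}\le\frac{\sqrt{8\kappa m}}{m'}\|F\|_F.$$
The two variances are at most
$$\Big\|\sum_{i\notin D}\frac{a_iu_iu_i^\top}{m'p_i}\Big\|\le\frac{\kappa\|F\|_F^2}{m'},\qquad\Big\|\sum_i\frac{\ell_if_if_i^\top}{m'p_i}\Big\|\le\frac{2r\|F\|^2}{m'}.$$
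For large $c$, Fact 2(i) bounds the fluctuation by half the claimed error, except with probability $\delta/3$. ∎

Let $\omega$ be the right side of (3). Start from $C_0=LZ$ with $\eta=1/2$, and write $\Delta_t=C_t-C$. With probability at least $1-\delta/2$,
$$\|\Delta_0\|\le\|E\|_F/\sqrt\delta\le\omega\sqrt{m/\delta}.$$

Given $C_t$, apply Lemma 3 with parameter $16m$ to $F=Z-UC_t=E-U\Delta_t$, and set $C_{t+1}=C_t+G$. We have
$$U^\top F=-\Delta_t,\qquad\|F\|\le\|E\|+\|\Delta_t\|,\qquad\|F\|_F\le\|E\|_F+\sqrt r\|\Delta_t\|.$$
Therefore $\|\Delta_{t+1}\|\le\omega/4+\|\Delta_t\|/2$, and so $\|\Delta_t\|\le\omega/2+2^{-t}\|\Delta_0\|$. After $O(\log(2m/\delta))$ iterations, this is at most $\omega$. Dividing the remaining failure probability among the iterations proves (3).

The last assertion of the theorem follows by taking $m=2(r+k)/\varepsilon^2$ and using $\|E\|_F\le\sqrt k\|E\|$. ∎

### 4.5 Proof of Theorem 3: Lower Bound

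Let $g=\lfloor r/2\rfloor$. Draw $\theta_1,\dots,\theta_g$ uniformly from $\{\pm1\}$, and fix $\theta_a=1$ for $a>g$. In both constructions, the separation in Lemma 2 comes from the block of $K$ with rows $a\le g$ and columns $b>g$. We use the inequality $\sqrt{gr/2}/8\ge r/20$.

**The term $r/\varepsilon^2$.** Use two classes $\pm1$, and let $\gamma=20\varepsilon$. Labels in a group $a\le g$ have mean $\gamma\theta_a$. All other labels are $+1$. By (5), we can take $\rho_0=r$.

In the chosen block, $K_{ab}=(1+\gamma\theta_a)/2$. Thus $\lambda=\gamma\sqrt{r/2}$ is a valid separation, and $\lambda\sqrt g/8\ge\varepsilon\rho_0$. Each answer depends on at most one coordinate of $\theta$, so the chain rule and (6) give $J\le6\gamma^2m$. Lemma 2 yields $m=\Omega(r/\varepsilon^2)$.

**The term $\sqrt{rk}/\varepsilon$.** We may assume $k\ge r$, since otherwise the first term dominates. Let $h=\lfloor k/2\rfloor\ge g$ and $\gamma^2=20\varepsilon$. Draw a further hidden vector $\sigma$ uniformly from $\{\pm1\}^h$, and give group $a$ the distribution $\psi^{\gamma\theta_a\sigma}$. Then
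$$K_{ab}=\frac{1+\gamma^2\theta_a\theta_b}{2h},$$
which does not depend on $\sigma$. We can take $\rho_0=r/h$ and $\lambda=(\gamma^2/h)\sqrt{r/2}$, and again $\lambda\sqrt g/8\ge\varepsilon\rho_0$.

Let $\mathcal P_\theta$ be the law of the transcript, including the algorithm's random seed, averaged over $\sigma$. Lemma 2 gives $J>g/50$. We now bound $J$ for an arbitrary adaptive algorithm that makes exactly $m$ queries.

At any time, let $s_{aj}$ be the sum of the signs $\xi$ over the answers $(j,\xi)$ received from group $a$. Put $v_j=\sum_a\theta_as_{aj}$. Given $\theta$ and the transcript, Bayes' rule shows that the $\sigma_j$ are independent with means $\tanh(\alpha v_j)$, where $\alpha=\operatorname{artanh}\gamma\le2\gamma$. If the next query is in group $b$, its index $j$ is uniform, and its sign has conditional mean
$$\gamma\tanh(\alpha\theta_bv_j).$$

Flipping $\theta_a$ changes $\theta_bv_j$ by $2|s_{aj}|$ if $a\ne b$, and by $2|v_j-\theta_bs_{bj}|$ if $a=b$. The squares of these changes sum over $a$ to at most $8(v_j^2+\sum_as_{aj}^2)$.

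Let $Q_t=\sum_jv_j^2$ and $Q_t'=\sum_{a,j}s_{aj}^2$, evaluated after $t$ queries. Since $\tanh$ is 1-Lipschitz, (6) and the chain rule give
$$J\le\frac{128\gamma^4}{3h}\sum_{t<m}\mathbb E(Q_t+Q_t').\tag{8}$$

Conditionally on $\theta$, $\sigma$ and the transcript, the expected increase of $Q_t$ is
$$1+\frac{2\gamma}h\sum_j\sigma_jv_j\le1+2\gamma\sqrt{Q_t/h}\le2+\frac{\gamma^2}hQ_t.$$
The same argument applies to $Q_t'$, with $\theta_bs_{bj}$ in place of $v_j$.

If $m\le h/\gamma^2$, then $\mathbb EQ_t$ and $\mathbb EQ_t'$ are at most $2et$ for $t\le m$. Inequality (8) then gives $J=O(\gamma^4m^2/h)$, and so $m=\Omega(\sqrt{gh}/\gamma^2)$. If $m>h/\gamma^2$, the same conclusion follows from $h\ge g$. In both cases $m=\Omega(\sqrt{rk}/\varepsilon)$. ∎

### 4.6 Proof of Theorem 3: Upper Bound

Write $\rho=\|R\|$, and identify each class with its set of examples. The choice of $m$ gives
$$r/m\le\varepsilon^2,\qquad rk/m^2\le\varepsilon^2.\tag{9}$$
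We run each subroutine of Algorithm 2 with failure probability $0.01$. We abort Step 4 if either sample exceeds $2m$ examples, which has probability below $0.01$. The total number of queries is $\tilde O(m)$.

**Light classes are small.** At most $2r$ classes satisfy $\sum_{i\in c}\ell_i\ge1/2$. Step 1 sees all of them with probability at least $0.99$. Assume that it does.

Let $z$ be the indicator of a nonempty light class $c$. By Cauchy–Schwarz,
$$\|Pz\|^2=\Big\|\sum_{i\in c}u_i\Big\|^2\le|c|/2.$$
Since $Yz=|c|z$, we have $(I-P)Rz=|c|(I-P)z$. It follows that $\rho\sqrt{|c|}\ge|c|\sqrt{|c|/2}$. Thus every light class has size at most
$$s:=\sqrt2\,\rho.$$
In Step 3 we therefore have $A\le ks$, and (4) gives $\varepsilon\beta\lesssim ks$. The algorithm does not need to know $s$.

**The classes in $B$.** Let $\Delta_B$ be the error in Step 2. The corresponding residual consists of $|B|=\tilde O(r)$ columns of $E$. By (3), (5) and (9),
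$$\|\Delta_B\|^2\lesssim(r/m)\|E\|^2\le\varepsilon^2\rho.$$

**The light classes.** Condition on the success of Steps 1–3. Let $\zeta_i$ be the sampling indicators in one run of Step 4. The error in a light column $c$ is $\nu_c-w_c$, where
$$\nu_c=\sum_{i\in c\setminus D}\Big(\frac{\zeta_i}{\pi_i}-1\Big)u_i,\qquad w_c=\sum_{i\in c\cap D}u_i.$$
The $\nu_c$ are centered, and they are independent because the classes are disjoint. Lemma 1 gives
$$\sum_c\mathbb E\nu_c\nu_c^\top\preceq\frac{\varepsilon\beta}mI,\qquad\mathbb E\|\nu_c\|^2\le\frac{2rs}m.\tag{10}$$

For $i\in D$ we have $1>\beta p_i\ge\beta\ell_i/(2r)$. Combining this with (4) and Cauchy–Schwarz within each class yields
$$\sum_cw_cw_c^\top\preceq\varepsilon sI,\qquad\beta\|w_c\|^2\le2rs^2.\tag{11}$$

For a light example $i\notin D$ we have $1/p_i\le\beta$. Each summand of $\nu_c$ therefore has squared norm at most
$$\frac{\ell_i}{(mp_i)^2}\le\frac{2r\beta}{m^2}\lesssim\frac{rks}{\varepsilon m^2}\le\varepsilon s.$$
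Apply Fact 2(i) to each $\nu_c$, take a union bound over the classes, and integrate the tail. Together with (10), this gives
$$\mathbb E\max_c\|\nu_c\|^2\lesssim\varepsilon s.\tag{12}$$

Let $W$ have columns $w_c$. Let $\Xi_1$ and $\Xi_2$ have the columns $\nu_c$ from the two independent runs. Each matrix in the following table is a sum over $c$ of independent centered rank-one matrices. The bounds follow from (10)–(12), and the second row also uses the independence of the two runs.

| Matrix | Bound on both variances | Expected largest squared norm of a summand |
|---|---|---|
| $\Xi_j$ | $(\varepsilon\beta+2rs)/m\lesssim(k+r)s/m$ | $\lesssim\varepsilon s$ |
| $\Xi_2\Xi_1^\top$ | $2rs\varepsilon\beta/m^2\lesssim rks^2/m^2$ | $\lesssim\varepsilon^2s^2$ |
| $W\Xi_j^\top$ | $2\varepsilon rs^2/m$ | $\lesssim\varepsilon^2s^2$ |

Put $\Delta_j=\hat C_j-C$. Up to the order of the columns, $\Delta_j=[\Delta_B,\ \Xi_j-W]$, so
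$$\Delta_2\Delta_1^\top=\Delta_B\Delta_B^\top+\Xi_2\Xi_1^\top-W\Xi_1^\top-\Xi_2W^\top+WW^\top.$$
By (11), $\|WW^\top\|\le\varepsilon s$. Fact 2(ii), (9) and Markov's inequality now show that, with probability at least $0.99$,
$$\|\Delta_j\|^2\lesssim(1+k/m)\rho\quad(j=1,2),\qquad\|\Delta_2\Delta_1^\top\|\lesssim\varepsilon\rho.\tag{13}$$

**The correction.** One label query reveals one row of $Z\hat C_j^\top$. This response matrix has $r$ columns, and its residual is $E\hat C_j^\top$. By (5) and (13),
$$\|E\hat C_j^\top\|\le\|EC^\top\|+\|E\|\|\Delta_j\|\lesssim(1+\sqrt{k/m})\rho.$$
Theorem 2(c) and (9) then give
$$\|G_j-C\hat C_j^\top\|\le2\sqrt{\frac rm}\,\|E\hat C_j^\top\|\lesssim\Big(\sqrt{\frac rm}+\frac{\sqrt{rk}}m\Big)\rho\le2\varepsilon\rho.$$
Expanding the output of Algorithm 2, we find
$$\hat H-H=(G_1-C\hat C_1^\top)+(G_2-C\hat C_2^\top)^\top-\Delta_2\Delta_1^\top.$$
Hence $\|\hat H-H\|\lesssim\varepsilon\rho$ with probability at least $0.9$. Running the algorithm with $\varepsilon$ divided by a sufficiently large fixed power of $\log(rk/\varepsilon)$ gives (2) with $\tilde O(m_*)$ queries. ∎

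## 5 Conclusions

We have determined the worst-case label complexity of spectral-norm similarity regression, up to constants for non-adaptive sampling and up to logarithms for adaptive sampling. At fixed accuracy and with $k=r$ classes, adaptivity reduces the cost from quadratic to nearly linear in $r$. The same gap holds for ordinary multi-response regression. It remains open whether the logarithmic factors are necessary and how few rounds of queries suffice. Extending the upper bound to the clipped targets of later iterations is also open.
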